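# Fastest gaits of a soft robotic crawler: exact optimality of relay feedback under strongly anisotropic friction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Arbelaiz, Franci, Leonard, Sepulchre and Bamieh tuned a hysteretic relay driving a two-segment viscoelastic crawler. Within harmonic balance, they proved that speed is largest at the undamped natural frequency. We keep their body model and its dry-friction form, drop harmonic balance, and maximize the long-run speed over all measurable inputs obeying the same amplitude bound. For each damping ratio $\zeta>0$ and each level of backward friction, we prove that a hysteretic relay is exactly optimal once the forward friction is sufficiently small. Its gait is locally stable and is the only optimal periodic motion, up to symmetry. The optimal relay is symmetric if and only if $\zeta\le 3/(2\sqrt2)$. We obtain the asymptotics of the speed and the period as the forward friction vanishes: the optimal frequency tends to $\sqrt{1-\zeta^2}$ if $\zeta<1$, and to zero otherwise. Finally, at any fixed anisotropy for which the harmonic balance speed is positive, that speed is asymptotically the optimum over all admissible inputs as $\zeta\to0$.

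**Index Terms**—Soft robotics, spiking control systems, optimal periodic control, dry friction.

## I. Introduction

A crawler advances because its contacts with the ground resist backward motion more than forward motion. If its body is elastic, the timing of actuation also determines how much stored energy is available for each push. It is then natural to ask how fast a given actuator can drive the body, and whether a simple feedback law attains that speed.

Arbelaiz et al. [1], building on [2], control a two-segment crawler with a bistable circuit that senses strain. To optimize speed, they approximate the circuit by a symmetric hysteretic relay and the friction by a dry law with a small forward-to-backward ratio $\Delta$. They then retain only the mean and first harmonic of each signal. Their main result [1, Theorem VI.2 and Corollary VI.1] solves the resulting algebraic problem: the best threshold equals the strain amplitude, and the frequency is the undamped natural frequency. Shen et al. [3] reach a related resonance conclusion for sinusoidal forcing, also by describing functions, and compute other gaits numerically. These results leave open the true optimum of the differential equations, and whether a relay attains it.

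Exact optimization results exist for other crawlers. Chernous'ko [4] treats two masses under piecewise constant forces. Hyun and Verriest [5] treat two masses without a spring, with a prescribed period, switching pattern and half-period symmetry. Colombo and Gidoni [6] study quasistatic soft crawlers.

We use three established ideas. The first is the limit reachable set of a damped oscillator, from work on Bulgakov's problem [7]; the related maximization of the peak velocity of a viscoelastic joint is studied in [8]. The second is the certification of average optimality by a storage function [9], [10]. The third is averaging, applied to two-module crawlers in [11].

*Main Contributions.* For fixed damping and backward friction, and all sufficiently small $\Delta>0$, Theorem IV.1 strengthens the optimality result of [1] in two ways. It applies to the nonsmooth dynamics without truncation, and it compares the relay with every admissible input, periodic or not. The optimality is exact at each such $\Delta$. The theorem also identifies the true optimal frequency and a sharp damping ratio above which the best relay is biased. Theorem V.1 recovers the speed formula of [1] as the light-damping limit of the unrestricted problem.

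*Paper Structure.* §II collects facts about the linear oscillator. §III formulates the problem. §IV describes the fastest gait, with the proof in Appendix I. §V treats light damping, with the proof in Appendix II. §VI concludes.

## II. Mathematical Preliminaries

*a) Notation.* We write $e_1,e_2$ for the standard basis of $\mathbb R^2$, $X=(s,w)$ for its points, and $a_+=\max(a,0)$. For positive quantities, $a\asymp b$ means that $a/b$ is bounded above and away from zero.

*b) The damped oscillator.* Consider
$$X'=AX+ue_2,\qquad A=\begin{pmatrix}0&1\\-1&-2\zeta\end{pmatrix},\qquad |u|\le1. \tag{1}$$
Let $g$ solve $g''+2\zeta g'+g=0$ with $g(0)=0$ and $g'(0)=1$. Then
$$e^{At}e_2=(g,g'),\qquad e^{At}e_1=(g'+2\zeta g,-g),\qquad g'^2-gg''=e^{-2\zeta t}.$$
Let $t_m$ be the first positive zero of $g'$, and put $g_m=g(t_m)=e^{-\zeta t_m}$. For $\zeta<1$ set $T_0=\pi/\sqrt{1-\zeta^2}$ and $q=e^{-\zeta T_0}$, so that $e^{AT_0}=-qI$. For $\zeta\ge1$ set $T_0=\infty$ and $q=0$. Define
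$$c=\int_0^\infty|g'|\,dt=\frac{2g_m}{1-q},\qquad P_\star=(1-2\zeta c,\ c).$$

For $\zeta\ge1$ we also use
$$\lambda=\zeta-\sqrt{\zeta^2-1},\qquad \kappa=e^{-\lambda t_m}.$$
With $R=\lambda^{-2}$ we have $\lambda t_m=\ln R/(R-1)$, read as $1$ at $R=1$. Hence $\kappa$ increases with $\zeta$ and equals $1/2$ exactly when $R=2$, that is, at
$$\zeta_c=\frac{3}{2\sqrt2}.$$

*c) The limit reachable set.* The arc $e_1-\frac{2}{1-q}e^{A\theta}e_1$, $0<\theta<T_0$, solves (1) with $u=1$. It is a graph over $|s|<(1+q)/(1-q)$. Since $(g'/g)'<0$, it is concave with nonzero curvature, and its highest point is $P_\star$. This arc and its negative bound a compact, convex, symmetric set $\mathcal R$.

**Lemma II.1 (Passage between velocity peaks).** *Suppose that (1) can be steered from $\varsigma P_\star$ to $P_\star$ in time $T>0$, where $\varsigma=\pm1$. Then $\zeta<1$, $T=nT_0$ and $\varsigma=(-1)^n$ for some integer $n\ge1$.*

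*Proof.* Using $g=-g''-2\zeta g'$, we find $P_\star=\int_0^\infty e^{At}e_2\,\mathrm{sgn}\,g'(t)\,dt$. Variation of constants gives
$$c=\int_0^Tg'(t)u(T-t)\,dt+\varsigma\int_0^\infty g'(T+t)\,\mathrm{sgn}\,g'(t)\,dt .$$
As $c=\int|g'|$, this forces $\mathrm{sgn}\,g'(T+t)=\varsigma\,\mathrm{sgn}\,g'(t)$ almost everywhere. In particular $g'(T+t_m)=0$, and the claim follows. ∎

## III. The Crawler: Dynamics & Control

### A. Body dynamics

We use the dimensionless body model of [1], with the friction law of its Assumption 2(B). The voltage is any measurable function with $|\mathsf V|\le\mathsf M$. In the notation of [1], put $U=2\pi_{\mathsf V}\mathsf M$ and
$$s=\frac{\mathsf s}{U},\quad w=\frac{\mathsf v_{\mathsf s}}{U},\quad y=\frac{2\mathsf v_{\rm com}}{U},\quad u=\frac{\mathsf V}{\mathsf M},\quad k=\frac{\pi_{\mathsf f}}{U}.$$
Thus $s$ is the strain, $w$ the strain rate, and $y$ the center-of-mass velocity, all rescaled. The dynamics are
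$$s'=w,\qquad w'=u-s-2\zeta w-k(\sigma_2-\sigma_1),\qquad y'=-k(\sigma_1+\sigma_2), \tag{2}$$
with $\sigma_1\in\sigma(y-w)$ and $\sigma_2\in\sigma(y+w)$. Here $\sigma(v)=\Delta\in(0,1)$ for $v>0$, and $\sigma(v)=-1$ for $v<0$. We set $\sigma(0)=[-1,\Delta]$, the Filippov convention [12], which allows sticking. Solutions exist for all positive times. They are unique because the state-dependent part of (2) is the negative of a monotone operator. The *reflection* $(s,w,y,u)\mapsto(-s,-w,y,-u)$ preserves (2).

Put
$$\delta=2k\Delta,\qquad F=k(1+\Delta).$$
We always have $y'\ge-\delta$, and $y'\ge k(1-\Delta)$ when $y<0$. For $y>0$, (2) reads
$$w'=u-s-2\zeta w-N\,\mathrm{sgn}\,w,\qquad y'=N-\delta. \tag{3}$$
Here $N=0$ if $|w|<y$, when both segments slide forward. If $|w|=y$, one segment is at rest and $N\in[0,F]$. If $|w|>y$, one segment slips backward and $N=F$.

### B. The optimization problem

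The *speed* of a solution is $\limsup_{t\to\infty}t^{-1}\int_0^ty$. Let $y^*$ be its supremum over all initial states and all measurable inputs with $|u|\le1$. In the units of [1], the maximal speed is $\pi_{\mathsf V}\mathsf M\,y^*$. A *gait* is a periodic solution of (2).

A *relay* with thresholds $\beta_-<\beta_+$ switches $u$ from $1$ to $-1$ when $s$ reaches $\beta_+$, and back when $s$ reaches $\beta_-$. It is *symmetric* if $\beta_-=-\beta_+$. For symmetric relays, the harmonic balance optimum of [1] has frequency $1$, threshold equal to the strain amplitude, and speed
$$y_{\rm HB}=\frac{2}{\pi\zeta}\cos\psi_0\,(1-F\sin\psi_0),\qquad \psi_0=\frac{\pi\Delta}{1+\Delta}. \tag{4}$$

**Lemma III.1 (A speed limit).** *Let $\|\cdot\|_{\mathcal R}$ be the norm with unit ball $\mathcal R$. Along solutions of (1) or (2), $\max(1,\|X\|_{\mathcal R})$ is nonincreasing, and it tends to $1$ unless $w\to0$. Along (2), $\limsup y\le\limsup|w|$. In particular, $y^*\le c$.*

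*Proof.* Where $w\neq0$, let $\nu$ be the gradient of the norm at $X$. Then $\nu_2$ has the sign of $w$. The boundary arcs solve (1) with $u=\mathrm{sgn}\,w$, so $\nu\cdot AX=-|\nu_2|\,\|X\|_{\mathcal R}$. Also $(\sigma_2-\sigma_1)w\ge0$. Hence
$$\|X\|_{\mathcal R}'\le(1-\|X\|_{\mathcal R})\,|\nu_2|.$$
Almost everywhere on $\{w=0\}$ we have $X'=0$. This proves monotonicity.

If the limit exceeds $1$, then $|\nu_2|$ is integrable over $\{w\ne0\}$. Since $w$ is Lipschitz and $|\nu_2|$ is bounded below on compact sets avoiding $w=0$, we get $w\to0$. Finally, $y'=-\delta$ whenever $y>|w|$. ∎

## IV. The Fastest Gait Is Generated by a Relay

**Theorem IV.1 (Exact optimality).** *Fix $\zeta>0$ and $k>0$. There is $\Delta_0>0$ such that the following hold for $0<\Delta<\Delta_0$. Limits refer to $\delta=2k\Delta\to0$.*

*a) The speed $y^*$ is attained by a gait, which is unique among gaits up to time shift and reflection. This gait is generated by a relay and is locally orbitally asymptotically stable in that closed loop.*

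*b) If $\zeta\le\zeta_c$, the relay is symmetric and the two segments stick alternately; write $2T^*$ for the period. If $\zeta>\zeta_c$, only one segment ever sticks; write $T^*$ for the period. In the latter case the relay is not symmetric: after a reflection if necessary, $\beta_-\to-1$ and $\beta_+\to1-2\zeta c\in(-1,1)$.*

*c) If $\zeta<1$, then*
$$T^*=T_0+O(\delta),\qquad y^*=c-\frac{3-q}{2(1-q)}\,T_0\,\delta+O(\delta^{3/2}).$$
*If $\zeta\ge1$, let $L_\delta\sim\lambda^{-1}\ln(1/\delta)$ be the largest root of $g(L_\delta)=3\delta/\big(4\lambda\min(\kappa,1-\kappa)\big)$. Then*
$$T^*=L_\delta+o(1),\qquad y^*=c-\frac{3\delta}{2}\Big(L_\delta+\frac1\lambda\Big)+o(\delta).$$

*d) The strain passes strictly beyond the threshold. With the orientation in b),*
$$\beta_--\min s\ \sim\ \frac{(1-q)(3-q)^2}{16\,g_m^2}\,\delta^2 .$$

*Proof.* See Appendix I. ∎

The mechanism is as follows. The crawler coasts for most of its cycle, and it restores its momentum by planting one segment briefly near a peak of $|w|$. An overdamped body must then reload almost fully. It can do so by completing the stroke or by reversing it. These two choices leave slow transients proportional to $\kappa$ and $1-\kappa$, so reversal wins when $\kappa>1/2$. In the circuit of [1], a constant input current shifts the hysteresis loop and thus supplies a bias of this kind.

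**Corollary IV.2 (Comparison with resonance).** *Fix $\zeta,k>0$.*

*a) As $\Delta\to0$, the optimal angular frequency tends to $\sqrt{(1-\zeta^2)_+}$, and $y^*/y_{\rm HB}\to\pi\zeta c/2$.*

*b) There is $\eta>0$ such that, for all small $\Delta$, every gait of period $2\pi$ has speed at most $y^*-\eta$.*

*Proof.* Part a) follows from Theorem IV.1 and (4). If b) fails, there are $2\pi$-periodic gaits with $\delta\to0$ and speeds tending to $c$. They lie in $\mathcal R$ by Lemma III.1. Since $y'\ge-\delta$, we have $y\to c$ uniformly. By (3), the integral of $N$ over a period is $2\pi\delta$. Hence $|w|\ge y$ at some time, and $X\to\pm P_\star$ there. A weak-* limit of the inputs steers (1) from that point to itself in time $2\pi$. This contradicts Lemma II.1, because $2T_0>2\pi$. ∎

At $\zeta=2$, the damping ratio used in the optimization example of [1], the limiting ratio in a) is about $1.37$.

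## V. Light Damping Recovers the Harmonic Balance Speed

The next result requires no smallness of $\Delta$. Its hypothesis is Assumption 5 of [1].

**Theorem V.1 (Light damping).** *Fix $k>0$ and $\Delta\in(0,1)$ with $F\sin\psi_0<1$. Then $y^*/y_{\rm HB}\to1$ as $\zeta\to0$.*

*Proof.* See Appendix II. ∎

## VI. Conclusion & Perspectives

Under sufficiently anisotropic dry friction, no input of the same amplitude outperforms a well-tuned hysteretic relay. The matching of threshold and amplitude proposed in [1] holds up to order $\Delta^2$ when $\zeta\le\zeta_c$. The optimal frequency, however, depends on damping, and beyond $\zeta_c$ the best relay is biased.

We have not computed $\Delta_0$, and our stability result is local. The smooth friction law and the cubic voltage dynamics of [1] are not treated here. Extending exact optimality to smooth friction or to moderate anisotropy remains open.

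## Appendix I: Proof of Theorem IV.1

We construct a candidate gait and a storage function showing that no solution is faster. Throughout, $\zeta$ and $k$ are fixed and $\delta$ is small. Constants $C,C_i>0$ are independent of $\delta$ and of the solution.

### A. Scales

Put $\varsigma^*=-1$ if $\zeta\le\zeta_c$, and $\varsigma^*=1$ otherwise. We describe a duration $T$ by its offset $\tau$ from a nominal value $L$. For $\zeta<1$, set
$$L=T_0,\qquad T=L+\sqrt\delta\,\tau,\qquad E(\tau)=\frac{qc}{2(1-q)}\tau^2 .$$
For $\zeta\ge1$ and $\varsigma=\pm1$, let $d_\varsigma(T)=-e_2\cdot e^{AT}(e_1+\varsigma P_\star)$. Explicitly,
$$d_-(T)=2g(T+t_m),\qquad d_+(T)=2g(T)-2g(T+t_m).$$
As $T\to\infty$, we have $d_-\sim2\kappa g$, $d_+\sim2(1-\kappa)g$, $d_\varsigma^{(i)}/d_\varsigma\to(-\lambda)^i$ and $\|e^{AT}\|=O(g(T))$. Let $L$ be the largest root of $d_{\varsigma^*}'(L)=-3\delta/2$, and set
$$T=L+\tau,\qquad E(\tau)=d_{\varsigma^*}(L+\tau)/\delta .$$
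Then $L=L_\delta+o(1)$, $E'(0)=-3/2$, and $E\to\frac3{2\lambda}e^{-\lambda\tau}$ locally in $C^2$.

In both cases put
$$\ell=\frac{L+E(0)}{1-q}.$$
The symbol $\mathcal E$ denotes any quantity, of either sign, that is $O(\sqrt\delta\,\ell^n)$ for some fixed $n$. It tends to zero even after multiplication by a power of $\ell$. We measure performance by the *deficit* $x=(c-y)/\delta$.

### B. Contacts and sticking coordinates

Only solutions of positive speed matter. By Lemma III.1, after discarding an initial interval we may assume
$$X\in(1+\delta^2)\mathcal R,\qquad x\ge-c\delta .$$
A *contact* is a time at which $|w|\ge y$. Away from contacts, $x'=1$ and $X$ solves (1). Put $h=1+\delta-s-2\zeta y$.

**Lemma A.1.** *At a contact with $x<20\ell$, after a reflection if necessary, we have $X=P_\star+O(\sqrt{\delta\ell})$, $w=y$ and $h\ge0$.*

*Proof.* The first claim follows from $|w|\ge c-20\ell\delta$ and the curvature of $\partial\mathcal R$.

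Suppose $w>y$. On a preceding interval of small fixed length, $w$ and $y$ are positive and $1-s-2\zeta w\le k/2$. There, $w>y$ implies $w'\le-k/2$ and $y'>0$. So $w>y$ persists backward over the whole interval, and $w>(1+\delta^2)c$ at its start. This is impossible.

If $w=y$ and $h<0$, then $(y-w)'\ge s+2\zeta w-1-\delta>0$ just before the contact. Thus $w>y$ there, which we have excluded. ∎

Almost everywhere on $\{w=y>0\}$, (3) gives $2N=h+u-1\le h$. Sticking with $u=1$ therefore follows
$$s'=y,\qquad y'=h/2-\delta. \tag{5}$$
Near $P_\star$ this field is close to $(c,0)$ and transversal to the line $h=0$. Each nearby point $(s,y)$ with $h\ge0$ can thus be written uniquely as $P(z,\rho)$, the point that reaches this line under (5) after time $\rho\ge0$, with deficit $z$. The map $P$ is analytic in $(\delta z,\delta,\rho)$, and $h=\rho\,(c+O(\rho+\delta+\delta|z|))$. Integrating (5),
$$x=z+j-\rho,\qquad j(z,\rho):=\frac1{2\delta}\int_0^\rho h(z,\rho')\,d\rho'=\frac{c\rho^2}{4\delta}(1+\mathcal E). \tag{6}$$
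We only use points with $\rho=O(\sqrt{\delta\ell})$ and $z,j=O(\ell)$.

Let $Q(z,\rho)=e_1+e^{A\rho}(P(z,\rho)-e_1)$ be the point reached from $P(z,\rho)$ in time $\rho$ under (1) with $u=1$. Since (5) is (1) with input $1-h/2$,
$$Q=P(z,0)+\tfrac12\int_0^\rho e^{A\rho'}e_2\,h\,d\rho'=P_\star+\delta\,(1+2\zeta z,\ j-z)+O(\rho^3). \tag{7}$$
At a contact, $Q\in(1+\delta^2)\mathcal R$ by Lemma III.1. Hence $j\le z+\mathcal E$, and so
$$x\le2z+\mathcal E. \tag{8}$$

Call a contact *good* if $x\le10\ell$. Fix a small $t_\circ>0$, and consider two good contacts less than $t_\circ$ apart. After a reflection, $w\ge c/2$ between them. Thus $s$ increases, $h$ decreases, and the contacts are only $O(\sqrt{\delta\ell})$ apart. Good contacts therefore cluster into closed intervals of length $O(\sqrt{\delta\ell})$, which we call *visits*. These are separated by *gaps* of length at least $t_\circ$. By Lemma A.1, $0<w\le y$ and $h\ge0$ throughout a visit, after reflection.

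### C. The storage function and flights

In Subsection D we choose constants satisfying
$$\bar x=\ell+\frac L2+\mathcal E,\qquad b=\ell+\frac{2L}{1-q}+\mathcal E. \tag{9}$$
Let $W'(z)=\max(b-z,\ell)$, with $W(z)=-\frac12(b-z)^2$ for $z\le b-\ell$. During visits we use the storage function
$$K(z,\rho)=W(z)+\int_0^\rho\big(x(z,\rho')-\bar x\big)\,d\rho'=W(z)+\mathcal E .$$

A *flight* is a gap containing no contact. After a reflection it goes from $\varsigma P_0$ to $P_1$, where $P_i=P(z_i,\rho_i)$ and $\varsigma=\pm1$. Subscripts $0$ and $1$ refer to these two points. Write its time interval as $[-\rho_0,\,T-\rho_1]$. On it $x(t)=z_0+j_0+t$, so
$$z_1+j_1=z_0+j_0+T. \tag{10}$$
In particular $T=O(\ell)$. The *excess* of the flight is $G=\int(x-\bar x)\,dt+K_1-K_0$. By (6) and (10),
$$G=G_0+I_0-I_1,\qquad G_0=(z_0+j_0-\bar x)T+\frac{T^2}2+W(z_1)-W(z_0), \tag{11}$$
where $I=\frac1{2\delta}\int_0^\rho\rho'h\,d\rho'=\mathcal E$.

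Extend the input of the flight by $u=1$ up to time $T$. Variation of constants gives
$$Q_1-Z=-e_1+\int_0^{T+\rho_0}e^{At}e_2\,\big(1+u(T-t)\big)\,dt,\qquad Z:=e^{A(T+\rho_0)}(e_1+\varsigma P_0). \tag{12}$$
Its second component yields
$$e_2\cdot Q_1\le\varsigma\,e_2\cdot e^{A(T+\rho_0)}P_0+\int_0^{T+\rho_0}|g'|\,dt. \tag{13}$$

We also need a sharp form of this constraint. The curve $\gamma(\theta)=-e_1+2\int_0^\theta e^{At}e_2\,dt$, $0<\theta<T_0$, is a graph $w=\Gamma(s)$. At $\gamma(t_m)$ we have $\Gamma'=0$ and $\Gamma''=-1/(2g_m)$. Suppose that $Q_1-Z$ is near $\gamma(t_m)$ and $T$ is near $L$. Choose $\theta$ so that $\gamma(\theta)$ and $Q_1-Z$ have the same first coordinate, and put $\nu=(-g'(\theta)/g(\theta),1)$. The function $\nu\cdot e^{At}e_2$ is positive on $[0,\theta)$ and negative on $(\theta,\theta+T_0)$. Pairing (12) with $\nu$ gives
$$\mathcal C_\varsigma:=\Gamma\big(e_1\cdot(Q_1-Z)\big)-e_2\cdot(Q_1-Z)\ \ge\ 0. \tag{14}$$
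Equality holds only for the *one-switch input*, equal to $-1$ before time $T-\theta$ and to $1$ afterward. Conversely, if $\mathcal C_\varsigma=0$, this input satisfies (12). Note that
$$d\mathcal C_\varsigma=\nu\cdot(dZ-dQ_1).$$

### D. The candidate gait

Put $\rho_0=\sqrt\delta\,r$ and $p=(z_0,r,\tau)$. Let $p$ range over a small fixed box around $(\ell,0,0)$ with $r\ge0$, and let $|z_1-\ell|\le1$. Then (10) defines $j_1\ge1$. By (6), $\rho_1$ is an analytic function of $(\sqrt{\delta j_1},\delta z_1,\delta)$ that vanishes with its first argument.

Consequently, the terms of order $\rho_i^3/\delta$ above are $\mathcal E$ together with their first two derivatives in $(p,z_1)$. In this subsection, $\mathcal E$ includes those derivatives. For example, $j_0=cr^2/4+\mathcal E$.

Write $\mathcal C=\mathcal C_{\varsigma^*}$. We claim that
$$\mathcal C/\delta=z_1-j_1-q(z_0-j_0)-E(\tau)+\mathcal E. \tag{15}$$

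If $\zeta\ge1$, then $e^{AT}=O(\delta)$ and $e_2\cdot Z=-\delta(E+\mathcal E)$. Also $Q_1-Z=P_\star+O(\delta\ell)$, so the $\Gamma$ term is $c+O(\delta^2\ell^2)$. Now (7) gives (15).

If $\zeta<1$, then $Z=q\,e^{A\sqrt\delta\tau}(Q_0-e_1)$. Expanding in $\sqrt\delta$,
$$Q_1-Z=\gamma(t_m)+\Big(-qc\sqrt\delta\,\tau+O(\delta),\ \ \delta\big[j_1-z_1-q(j_0-z_0)+\tfrac12qc\tau^2+\mathcal E\big]\Big).$$
Since $2g_m=(1-q)c$, (15) follows again.

By (10) and (15), $\partial_{z_1}\mathcal C=\delta(2+\mathcal E)$. The condition $\mathcal C\ge0$ is thus equivalent to
$$z_1\ge\Phi(p),\qquad \Phi=\tfrac12\big[(1+q)z_0+(1-q)j_0+T+E(\tau)\big]+\mathcal E. \tag{16}$$
For $(r,\tau)$ in a smaller fixed box, the equation $\Phi(z,r,\tau)=z$ has a unique solution $z=j_0+(T+E)/(1-q)+\mathcal E$. With $z_0=z_1=z$, (11) reads $G=T(m-\bar x)$, where
$$m=z+j_0+\frac T2+\frac{I_0-I_1}{T}=\frac c2r^2+\frac{T+E(\tau)}{1-q}+\frac T2+\mathcal E. \tag{17}$$
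This function of $(r,\tau)$ is uniformly strictly convex, and its gradient at $(0,0)$ is $\mathcal E$. It has a unique minimizer $(r^*,\tau^*)=\mathcal E$ subject to $r\ge0$. Denote the corresponding values by $z^*$, $T^*$, $p^*$, and define $\bar x=m(r^*,\tau^*)$.

At $r=0$, both $j_0$ and $I_0$ have zero $r$-derivative, while $\partial_{\rho_0}Z=-(1+\varsigma^*)e^{AT}e_2$. If $\varsigma^*=-1$, then $\partial_rm=0$ there. If $\varsigma^*=1$, then $\partial_r\mathcal C>0$ because $\nu\cdot e^{AT}e_2<0$, and so $\partial_rm<0$. Therefore
$$r^*=0\ \text{ if }\varsigma^*=-1,\qquad r^*>0\ \text{ if }\varsigma^*=1, \tag{18}$$
and $\nabla m(r^*,\tau^*)=0$ in both cases.

Let $\mathcal G(p)$ be $G$ evaluated at $z_1=\Phi(p)$, using the quadratic branch of $W$. Choose $b$ so that $\partial_{z_0}\mathcal G(p^*)=0$. This linear equation gives $b-z^*=2T^*/(1-q)+\mathcal E$. Hence (9) holds, and the box does lie on the quadratic branch.

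Since $\mathcal G=T(m-\bar x)$ on the fixed points of $\Phi$, we have $\mathcal G(p^*)=0$ and $\nabla\mathcal G(p^*)=0$. Up to $\mathcal E$, the second differential is
$$d^2\mathcal G=2(dz_0+dj_0)\,dT+dT^2+\tfrac c2T\,dr^2+dz_0^2-(d\Phi)^2+\tfrac12(b-\Phi)\big[\tfrac c2(1-q)\,dr^2+E''d\tau^2\big].$$
For $\zeta<1$, its limit at the center of the box is diagonal with positive entries. For $\zeta\ge1$, the coefficient of $dz_0^2$ is $3/4$, those of $dr^2$ and $d\tau^2$ are positive and of order $\ell$, and the mixed coefficients are bounded. After shrinking the box, we obtain in both cases
$$\mathcal G(p)\ge C_0\big[(z_0-z^*)^2+\ell(r-r^*)^2+\ell(\tau-\tau^*)^2\big]. \tag{19}$$

### E. The flight inequality

**Lemma A.2.** *For small $\delta$, every flight with $z_1\le4\ell+1$ has $G\ge0$. Equality requires $\varsigma=\varsigma^*$, $p=p^*$, $z_1=z^*$ and the one-switch input.*

*Proof.* Take any sequence of such flights with $\delta\to0$ and $G\le0$. It suffices to show that, along a subsequence, they coincide with the stated flight.

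*Step 1: an algebraic bound.* Suppose that $j_0\ge0$, $T\ge(1-q)\ell/2$, and
$$z_1=\tfrac12\big[(1+q)z_0+T+D\big]+\xi,\qquad \xi\ge0,$$
with all quantities $O(\ell)$. Put $\tilde z=\min(z_0,b-\ell)-\ell$, $\tilde T=T-L$ and $\tilde D=D-E(0)$. Then
$$G_0\ge j_0T+\ell\xi+\tfrac12(\tilde z+\tilde T)^2-\tfrac18\big((1+q)\tilde z+\tilde T+\tilde D\big)^2+\frac{L}{1-q}\Big(\tilde D+\frac{3-q}2\tilde T\Big)+\mathcal E. \tag{20}$$
Indeed, $W'\ge\ell$ accounts for $\ell\xi$, so we may take $\xi=0$. For $z_0\ge b-\ell$, the total $z_0$-derivative of $G_0$ is then at least $T-(1-q)\ell/2\ge0$. We may therefore replace $z_0$ by $\ell+\tilde z$. Now use $W(z)\ge-\frac12(b-z)^2$, with equality at $z_0$, and expand using (9).

*Step 2: localization for $\zeta<1$.* Here $T$ is bounded and $\liminf T\ge t_\circ$. By weak-* compactness of the inputs and Lemma II.1, we may assume $t:=T-nT_0\to0$ and $\varsigma=(-1)^n$. The right side of (13) then equals $(1-q^n)c+q^n\,e_2\cdot e^{At}(Q_0-e_1)$. By (7),
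$$z_1-j_1\ge q^n(z_0-j_0)+\frac{q^nc\,t^2}{3\delta}+o(1). \tag{21}$$
Changes of size $o(1)$ in $T$ or $z_1$ change $G_0$ by $o(1)$.

Suppose $n\ge2$. For $0\le i\le n$, define $z^{(i)}$ and $j^{(i)}$ by
$$z^{(i)}+j^{(i)}=z_0+j_0+iT_0,\qquad z^{(i)}-j^{(i)}=q^i(z_0-j_0).$$
Since $z_0+j_0\ge-c\delta$ and $j_0\ge0$, we have $j^{(i)}\ge T_0/2+o(1)$ for $i\ge1$. Also
$$2z^{(i+1)}=(1+q)z^{(i)}+(1-q)j^{(i)}+T_0,\qquad z_1\ge z^{(n)}+o(1).$$
Thus, up to $o(1)$, $G_0$ is at least the sum of its values on these $n$ steps of duration $T_0$. By (20) with $\tilde T=\tilde D=0$, step $i$ contributes at least $j^{(i)}T_0+o(1)$. So $G\ge T_0^2/2+o(1)$, a contradiction.

Hence $n=1$. Now (10), (20) and (21) give
$$0\ge j_0T_0+\ell\xi+\tfrac12\Big(1-\frac{(1+q)^2}4\Big)\tilde z^2+o(1),\qquad \xi\ge\frac{qc\tau^2}6+o(1).$$
It follows that $p-p^*\to0$ and $z_1-z^*\to0$.

*Step 3: localization for $\zeta\ge1$.* Lemma II.1 now forces $T\to\infty$. The right side of (13) equals $c+e_2\cdot Z=c-d_\varsigma(T)(1+\mathcal E)$. With $D=d_\varsigma(T)/\delta$, (7) gives
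$$D\le4\ell+2,\qquad z_1-j_1\ge D+\mathcal E .$$
The first bound implies $T\ge L-O(\ln\ell)$. By (10), after changing $z_1$ by $\mathcal E$, we can apply (20). Completing a square,
$$0\ge j_0T+\ell\xi+\tfrac38\big(\tilde z+\tilde T-\tfrac13\tilde D\big)^2+L\big(\tilde D+\tfrac32\tilde T\big)-\tfrac16\tilde D^2+\mathcal E. \tag{22}$$

If $\tilde T\to+\infty$, then $\tilde D$ is bounded and (22) fails. If $\tilde T\to-\infty$, then $\tilde D\to\infty$ and $|\tilde T|=o(\tilde D)$. Since $\tilde D/6\le(\frac23+o(1))L$, (22) fails again.

So we may assume $\tilde T\to t_\infty$. With $\vartheta=\lim_{T\to\infty}d_\varsigma/d_{\varsigma^*}\ge1$,
$$\tilde D+\tfrac32\tilde T\to\frac3{2\lambda}\big(\vartheta e^{-\lambda t_\infty}-1+\lambda t_\infty\big).$$
As $L\to\infty$, (22) forces $\vartheta=1$ and $t_\infty=0$. Thus $\varsigma=\varsigma^*$, except possibly at $\zeta=\zeta_c$, where $d_+(T)-d_-(T)=O(e^{-2\lambda T})=O(\delta^2)$.

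In either case $D=E(\tilde T)+\mathcal E$. Convexity of $E$ gives $L(\tilde D+\frac32\tilde T)\ge\mathcal E$, and (22) yields $j_0,\xi,\tilde z\to0$. Again $p-p^*\to0$ and $z_1-z^*\to0$.

*Step 4: the exact inequality.* The flights now lie in the box of Subsection D. Both $G-\mathcal G(p)$ and $\mathcal C/\delta$ vanish at $z_1=\Phi(p)$. Their $z_1$-derivatives are $W'(z_1)+\mathcal E\asymp\ell$ and $2+\mathcal E$. Therefore
$$G=\mathcal G(p)+\Lambda\,\mathcal C/\delta,\qquad \Lambda\asymp\ell. \tag{23}$$
If $\varsigma=\varsigma^*$, then (14), (19) and $G\le0$ give $p=p^*$ and $\mathcal C=0$, as required.

It remains to exclude $\varsigma=1$ at $\zeta=\zeta_c$. There $c=\lambda=2^{-1/2}$, and $A$ has eigenvalues $-\lambda$ and $-2\lambda$. The component of $P_0=(s,y)$ along the slow eigenvector $(1,-\lambda)$ is
$$2(s+\lambda y)=2(\delta-h_0+2\lambda\delta x_0).$$
The values of $Z$ for the two signs differ by $2e^{A(T+\rho_0)}P_0$, and $e^{-\lambda T}\asymp\delta$. The mean value theorem, with $\nu\to e_2$, gives
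$$(\mathcal C_--\mathcal C_+)/\delta=\Lambda_1(\delta-h_0+2\lambda\delta x_0)+O(\delta),\qquad \Lambda_1\asymp1.$$
Here $\mathcal C_+\ge0$, $\mathcal C=\mathcal C_-$, $x_0\sim\ell$ and $h_0\le C\rho_0$. By (18), (19) and (23),
$$G/\ell\ \ge\ C_0\rho_0^2/\delta-C_1\rho_0+C_2\delta\ell\ \ge\ \delta\Big(C_2\ell-\frac{C_1^2}{4C_0}\Big)>0,$$
because $\ell\to\infty$. This contradicts $G\le0$. ∎

### F. No solution is faster

Put $\hat K=\min(K,W(4\ell))$. We show that $\int(x-\bar x)\,dt$ plus the increment of $\hat K$ is nonnegative on every visit and every gap.

*Visits.* Write the actual velocity in terms of the field (5):
$$(s,y)'=\frac wy\Big(y,\ \frac h2-\delta\Big)-\delta\mu\,e_2,\qquad \mu=\frac1\delta\Big(\frac{wh}{2y}-N\Big)+1-\frac wy .$$
We have $N\le h/2$ almost everywhere at contacts, and $N=0$ elsewhere. Thus $\mu\ge1-w/y\ge0$. In sticking coordinates,
$$z'=(1+\mathcal E)\mu,\qquad 1+\rho'=1-w/y+O(\delta)\mu .$$
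Since $K_\rho=x-\bar x$ and $K_z=W'+\mathcal E$,
$$x-\bar x+K'\ \ge\ \mu\big[W'(z)-(\bar x-x)_++\mathcal E\big]\ \ge\ \mu\ell/2. \tag{24}$$
The last step uses $x\ge z-\rho$ and $b-\bar x\ge\ell$. Where $K\ge W(4\ell)$, we have $x\ge4\ell+\mathcal E>\bar x$ and $\hat K'=0$ almost everywhere. Hence $x-\bar x+\hat K'\ge0$ almost everywhere. Equality throughout a visit forces $\mu=0$, which means sticking with $u=1$.

*Gaps.* Inside a gap, $x'=1$ near every time at which $x\le10\ell$. So $x$ rises at unit rate, and if it reaches $10\ell$, it stays at or above that level until the gap ends. Consequently
$$\int(x-\bar x)\,dt\ge-\tfrac12(\bar x-x_0)_+^2 \tag{25}$$
over any initial part of the gap. There are three cases.

- If $K_1<W(4\ell)$, then $z_1\le4\ell+1$, and $x_1<10\ell$ by (8). The gap is a flight, and Lemma A.2 applies.
- If $K_1\ge W(4\ell)$ and $x_0\ge\bar x$, the integral is positive and $\hat K_1\ge\hat K_0$.
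- If $K_1\ge W(4\ell)$ and $x_0<\bar x$, then $z_0\le\frac32\ell+\mathcal E$. Thus $\hat K_1-\hat K_0\ge\frac52\ell^2+\mathcal E$, while the integral is at least $-\frac98\ell^2+\mathcal E$.

The desired inequality holds in every case, strictly except for the flight in Lemma A.2.

Now sum over visits and gaps, using (25) for a final incomplete gap. Since $\hat K$ is bounded, $\int_0^t(x-\bar x)$ is bounded below as $t\to\infty$. The same is true if there are no good contacts, because then $x\ge10\ell$ eventually. Hence
$$y^*\le c-\delta\bar x .$$
A gait attaining this bound makes every inequality an equality. It must consist of the flight in Lemma A.2 and its reflection, joined by sticking with $u=1$. This proves uniqueness up to time shift and reflection.

### G. Realization by a stable relay

*The candidate solves (2).* Start from $\varsigma^*P(z^*,\rho_0^*)$ with $y=|w|$, and apply the one-switch input. Since $\mathcal C=0$, the flow (1) reaches $P(z^*,\rho_1^*)$, and (10) gives $y=w$ there. We have $\rho_1^*>\rho_0^*$, because $j_1=j_0+T^*$. Sticking with $u=1$ and $N=h/2\in[0,F]$ then leads to $P(z^*,\rho_0^*)$. We repeat this motion, reflected if $\varsigma^*=-1$.

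We must check that $|w|<y$ during the flight. Note that $y\to c$ uniformly. For $\zeta<1$, the flight tends to the half of $\partial\mathcal R$ running from $-P_\star$ to $P_\star$. For $\zeta\ge1$, it tends to the orbit of (1) from $\varsigma^*P_\star$ to $-e_1$ with $u=-1$, followed by $\gamma$ up to $P_\star$. By Lemmas III.1 and II.1, $|w|<c$ on these limiting paths except at their two ends.

At landing, $(w-y)'=h>0$, and $(w-y)''$ is close to $-c$ on a preceding interval of fixed length. At departure with $\varsigma^*=-1$, (18) shows that $|w|-y$ and its derivative vanish, and the second derivative is again close to $-c$. At departure with $\varsigma^*=1$, $(w-y)'$ is close to $-2$. So $|w|<y$ throughout.

Thus $y^*=c-\delta\bar x$. Part c) follows from (9) and $\tau^*=\mathcal E$.

*The switch precedes the turning point.* Fix $r=r^*$, set $z_0=z_1=z$, and regard $\mathcal C$ and the first expression for $m$ in (17) as functions of $(z,T)$. Then
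$$m_z=1+\mathcal E,\qquad m_T=\tfrac12+\mathcal E,\qquad \mathcal C_z=\delta(1-q+\mathcal E).$$
Stationarity of $m$ on $\mathcal C=0$ gives
$$\mathcal C_T=\delta\Big(\frac{1-q}2+\mathcal E\Big). \tag{26}$$
On the other hand, (7) and (10) give $\mathcal C_T=\nu\cdot AZ-\delta(1+\mathcal E)$.

Let $X_{\rm sw}=(\beta_-,w_{\rm sw})$ be the state at the switching time $t_{\rm sw}=T-\theta$. Then $Z=e^{A\theta}(X_{\rm sw}+e_1)$. As $\nu\cdot e^{A\theta}e_2=0$, we obtain $\nu\cdot AZ=(\nu\cdot e^{A\theta}e_1)\,w_{\rm sw}$, and this coefficient tends to $-g_m$. Hence
$$w_{\rm sw}\sim-\frac{3-q}{2g_m}\,\delta<0. \tag{27}$$
Also $\beta_-\to-(1+q)/(1-q)$, so $w'\to2/(1-q)$ just after the switch. The strain therefore falls by a further $(1+o(1))(1-q)w_{\rm sw}^2/4$.

*The input is a relay.* Under (1) with constant input, the zeros of $w$ are simple and $T_0$ apart; for $\zeta\ge1$ there is at most one. After the switch, $w$ therefore changes sign once and stays positive through landing and sticking.

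If $\varsigma^*=-1$, then $w<0$ both at departure and at the switch. These times are less than $T_0$ apart, so $w<0$ in between. The gait is thus generated by the relay with $\beta_+=-\beta_-$.

If $\varsigma^*=1$, let $\beta_+$ be the strain at departure, which tends to $1-2\zeta c$. Under $u=-1$, the strain rises and then falls monotonically to $\beta_-$. Again each threshold is first reached exactly when the input switches. This proves b) and d).

*Stability.* In the interior of the sticking phase, $0<N<F$. Nearby solutions with the same relay state therefore reach $w=y$ in a short time, and are then described by the single coordinate $z_0$. The threshold crossings and the landing are transversal. The map $z_0\mapsto z_1$ to the next sticking phase is thus smooth, and $z_1=\Phi(p)$ because the input has one switch.

Along this map $d\rho_0/dz_0=O(\delta)$. The derivative of the strain with respect to $z_0$, at the fixed time $t_{\rm sw}$, is $\delta(q/g_m+o(1))$. For $\zeta<1$, this follows from
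$$\partial_zP(z,0)=-\frac\delta c(P_\star-e_1),\qquad e^{A(T_0-t_m)}(P_\star-e_1)=\frac{2q}{1-q}e_1 .$$
For $\zeta\ge1$, it follows from $e^{At_{\rm sw}}\to0$. By (27), $dt_{\rm sw}/dz_0\to2q/(3-q)$.

Differentiate the first coordinate of $Q_1=Z+\gamma(T-t_{\rm sw})$. In the limit this gives $qc\,dT+(1-q)c\,(dT-dt_{\rm sw})=0$, so $dT/dz_0\to2q(1-q)/(3-q)$. Finally, (16) and (26) give $\Phi_{z_0}\to(1+q)/2$ and $\Phi_T\to-(1-q)/4$. Therefore
$$\frac{dz_1}{dz_0}\to\frac{1+q}2-\frac{q(1-q)^2}{2(3-q)}\in(0,1).$$
The gait is locally orbitally asymptotically stable, which completes a). ∎

## Appendix II: Proof of Theorem V.1

Put $\chi=\zeta(w+\mathbf is)e^{-\mathbf it}$ and $v=\zeta y$, and let a dot denote differentiation in the slow time $\zeta t$. Then
$$\dot\chi=\big(u-2\zeta w-k(\sigma_2-\sigma_1)\big)e^{-\mathbf it},\qquad \dot v=-k(\sigma_1+\sigma_2).$$
The sets $\zeta\mathcal R$ stay bounded as $\zeta\to0$. By Lemma III.1, solutions that have positive speed or start from rest are eventually uniformly bounded and Lipschitz in these variables, with $v\ge0$. Time translates taken sufficiently late therefore converge, along subsequences, to bounded functions on the whole line.

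The friction terms form a subgradient of the convex, positively homogeneous function
$$\phi(w,y)=k\big[\varphi(y-w)+\varphi(y+w)\big],\qquad \varphi(a)=\Delta a_++(-a)_+ .$$
Let $\bar\phi(\chi,v)$ be the average of $\phi(\mathrm{Re}(\chi e^{\mathbf it}),v)$ over $t$. Passing to weak-* limits in the equations and in the subgradient inequality shows that every limit solves
$$(\dot\chi,\dot v)\in(\bar u-\chi,\,0)-\partial\bar\phi(\chi,v),\qquad |\bar u|\le2/\pi, \tag{28}$$
where $\bar u$ is the weak-* limit of $ue^{-\mathbf it}$. Put $a=|\chi|$, and define $\psi\in[0,\pi/2]$ by $\cos\psi=\min(1,v/a)$. Away from the origin, (28) gives
$$\dot a\le\frac2\pi-a-\frac{2F}\pi\sin\psi,\qquad \dot v=\frac{2F}\pi(\psi-\psi_0).$$
Set $a_0=\frac2\pi(1-F\sin\psi_0)>0$ and $v_0=a_0\cos\psi_0=\zeta y_{\rm HB}$.

*Upper bound.* The solutions of (28) on the whole line that obey the uniform bound and $v\ge0$ form a compact, translation-invariant set. So $\max(a/a_0,v/v_0)$ attains its supremum over that set at some solution and time. Suppose this supremum exceeds $1$. If $a/a_0\ge v/v_0$ there, then $\psi\ge\psi_0$, and $\dot a<0$ nearby. Otherwise $\psi<\psi_0$, and $\dot v<0$ nearby. Either way the maximum was larger slightly earlier, a contradiction. Thus $v\le v_0$ for every limit, and $\limsup_{\zeta\to0}\zeta y^*\le v_0$.

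*Lower bound.* Start from rest with $u=\mathrm{sgn}\cos t$, so that $\bar u=2/\pi$. Then (28) is the gradient flow of the convex function
$$J=\tfrac12|\chi-2/\pi|^2+\bar\phi(\chi,v).$$
The point $(a_0,v_0)$ is critical for $J$. It is the only minimizer: strict convexity in $\chi$ fixes $\chi=a_0$, and $\psi=\psi_0$ then fixes $v$.

By convexity, after slow time $\Theta$ the value $J-\min J$ is at most the squared initial distance to the minimizer divided by $2\Theta$. A bounded solution on the whole line therefore equals the minimizer. Hence $\liminf_{\zeta\to0}\zeta y^*\ge v_0$. ∎

## References

[1] J. Arbelaiz, A. Franci, N. E. Leonard, R. Sepulchre, and B. Bamieh, "Spiking control systems for soft robotics: a rhythmic case study in a soft robotic crawler," arXiv:2509.02968, 2025.

[2] J. Arbelaiz, A. Franci, N. E. Leonard, R. Sepulchre, and B. Bamieh, "Excitable crawling," *Int. Symp. on Mathematical Theory of Networks and Systems*, 2024.

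[3] Y. Shen, N. E. Leonard, B. Bamieh, and J. Arbelaiz, "Optimal gait design for nonlinear soft robotic crawlers," *IEEE Control Systems Letters*, 2024.

[4] F. L. Chernous'ko, "The optimum rectilinear motion of a two-mass system," *J. Appl. Math. Mech.*, vol. 66, no. 1, pp. 1–7, 2002.

[5] N. P. Hyun and E. I. Verriest, "Optimal periodic locomotion for a two piece worm with an asymmetric dry friction model," arXiv:1710.08546.

[6] G. Colombo and P. Gidoni, "On the optimal control of rate-independent soft crawlers," arXiv:2002.08395.

[7] V. V. Aleksandrov, D. I. Bugrov, V. N. Zhermolenko, and I. S. Konovalenko, "Attainability set and robust stability of perturbed oscillatory systems," *Vestnik Moskov. Univ. Ser. 1 Mat. Mekh.*, no. 1, pp. 67–71, 2021.

[8] M. C. Özparpucu and S. Haddadin, "Optimal control for maximizing link velocity of visco-elastic joints," *IEEE/RSJ Int. Conf. on Intelligent Robots and Systems*, 2013.

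[9] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[10] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Automat. Control*, vol. 57, no. 7, pp. 1615–1626, 2012.

[11] K. Zimmermann, I. Zeidis, N. Bolotnik, and M. Pivovarov, "Dynamics of a two-module vibration-driven system moving along a rough horizontal plane," *Multibody System Dynamics*, vol. 22, 2009.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
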